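# What Gradient Arrival Times Reveal in Asynchronous Optimization Under Random Communication Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—In asynchronous optimization, gradient staleness depends on the number of workers and on the distributions of compute times and communication delays. We ask how much of this can be recovered from the times at which gradients reach the master, when they carry no sender identity, sequence number or time stamp. We consider independent workers that never idle. Their i.i.d. compute times have finite mean and share one distribution up to a worker-specific scale. Each worker has i.i.d. uplink delays with an arbitrary distribution of its own. We prove that, unless compute times are exponential, geometric or constant, one infinite record of arrival times almost surely determines the number of workers, the compute-time distribution of each, and its delay distribution up to a shift. In each excluded case, systems with different numbers of workers can have the same steady state. If the workers are known to be statistically identical, only the exponential exception remains. Consequently, the steady-state arrivals from identical workers form a renewal process only when compute times are exponential or there is one worker with a constant delay.**

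## I. Introduction

Large learning problems are commonly solved by spreading the computation of stochastic gradients over many machines. In a hub-and-spoke system, workers compute gradients and a master uses them to update the parameters. Asynchronous methods let the master proceed without waiting for slow workers. The price is that gradients are stale by the time they are applied.

Staleness is governed by the timing of the system. Al-Lawati and Draper [1] study workers that never idle and whose messages suffer independent random delays, so that messages can overtake one another. They observe that gradient arrivals do not in general form a renewal process, although they obey analogues of the renewal theorems. These limits retain only the total arrival rate. They cannot distinguish ten slow workers from five that are twice as fast, or a steady link from an erratic one.

In this paper, we ask the reverse question: *what does the arrival process remember about the system that produced it?* The observer sees a single list of times. The streams of an unknown number of workers have been merged, and every point has been moved by noise of unknown distribution. Means and covariances do not suffice even to count the workers, as Sec. V shows.

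We show that the full arrival process nevertheless remembers nearly everything. Suppose that compute times have finite mean and a common shape that is not memoryless, that is, not exponential, geometric or constant. Then the arrival times determine the number of workers, the shape, and each worker's speed and delay distribution, the latter up to a shift (Theorem IV.6). No density or further moment is required, and the mean delay may be infinite. In the model of [1], where workers are identical, the only exception is the exponential distribution (Theorem IV.7). This also settles when the steady-state arrivals in that model are exactly a renewal process (Corollary IV.8). Our results concern an infinite record, and we give no finite-sample guarantee.

## II. Related Work

Analyses of asynchronous optimization usually go from system parameters to performance. Renewal theory is used to compute expected staleness in [2] and the update rate in [3]. Queueing networks play a similar role in [4], [5]. When latency distributions are fitted to data, as in [6], the measurements are attributed to individual workers.

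The stream of one worker in [1] is the output of a GI/G/∞ queue. The closest earlier result is due to Kendall and Lewis [7]. They recover the inter-arrival distribution of one such queue, and its service distribution up to location, from the departure times *together with the order in which the departing customers entered*. We use no ordering information, and we allow an unknown number of queues to be merged. Without the ordering, exponential inputs must be excluded, since the output is then Poisson for every service distribution [8]. Work on that case uses further observations, such as the input times [9], [10].

Queues with renewal output are surveyed in [11], and Samuels [12] studies when a superposition of two undelayed renewal processes is renewal. We know of no earlier identification theorem for the unlabelled output of general GI/G/∞ queues, even for a single queue.

Two of our ingredients are classical. One is the relation between the exponential moments of a renewal count and the Laplace transform of its gaps [13]. The other is the use of higher-order spectra to recover a function up to translation [14], [15]. Our main step combines them. Exponential weighting produces a family of spectra in which the factor due to computation varies while the factor due to delay stays fixed. We prove that this variation separates the two factors unless compute times are memoryless.

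## III. System Model

The system has $n\ge1$ workers. The objective function and the downlink do not affect arrival times, since workers never wait for new parameters.

**Gradient Computation:** Let $W>0$ be a random variable with $\mathbb E[W]=1$, whose law we call the *shape*. The compute times $X_i(j)$, $j\geq 1$, of worker $i$ are distributed as $\mu_iW$, where $0<\mu_i<\infty$. Its uplink delays $Y_i(j)$ are finite and have law $G_i$. All these variables are independent. The $j$-th minibatch of worker $i$ arrives at time
$$V_i(j)=\sum_{l=1}^jX_i(l)+Y_i(j).$$
We observe only the multiset $N=\{V_i(j)\}$. Its long-run rate is $\lambda=\sum_i1/\mu_i$. The system is *homogeneous* if $\mu_i=\mu$ and $G_i=G$ for all $i$, as in [1].

**System Profile:** Let $G_i^\circ$ be $G_i$ translated so that its smallest median is zero. The *profile* consists of the shape and the multiset $\{(\mu_i,G_i^\circ):1\le i\le n\}$. In particular, it includes $n$.

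We call $W$ *memoryless* if it is exponential, or if $\mathbb P(W=mp)=p(1-p)^{m-1}$, $m\ge1$, for some $p\in(0,1]$. The case $p=1$ gives constant compute times.

**Steady State:** Let $\Phi_i$ be the two-sided stationary version of the completion times of worker $i$. If $W$ is non-lattice, the $\Phi_i$ are independent.

If $W$ is lattice with span $\delta$, the common start couples the phases of the workers. We then draw $\theta$ from the Haar measure on the closure of $\{(t\bmod\delta\mu_i)_{i\le n}:t\in\mathbb R\}$. Given $\theta$, the $\Phi_i$ are independent discrete-time stationary renewal processes on $\theta_i+\delta\mu_i\mathbb Z$. In the non-lattice case, conditioning on $\theta$ is to be ignored.

Moving each point of $\Phi_i$ by an independent delay with law $G_i$, and merging, gives the *steady state* $N^*$.

## IV. Main Results

We first show that one record determines the law of $N^*$. We then extract a family of spectra from this law and invert them. Constants $c,C>0$ may change from line to line.

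**Lemma IV.1.** *Let $g\ge0$ be Lipschitz with compact support. Almost surely,*
$$\lim_{T\to\infty}\frac1T\int_0^Te^{-\sum_{v\in N}g(v-t)}\,dt=\mathbb E\Big[e^{-\sum_{v\in N^*}g(v)}\Big].\tag{1}$$

*Proof.* Write $A_T(N)$ for the average on the left. Adding or deleting a point changes $TA_T$ by at most $C$. Moving a point by at most $\epsilon\le1$ changes it by at most $C\epsilon$. Only points within a bounded distance of $[0,T]$ matter.

A finite permutation of the i.i.d. vectors $(X_i(j),Y_i(j))_{i\le n}$ changes finitely many arrivals. By the Hewitt–Savage law, the upper and lower limits of $A_T(N)$ are therefore constants $a^\pm$. They are unaffected by a time shift. By Birkhoff's theorem, $A_T(N^*)$ converges to a variable $A$ whose mean is the right side of (1).

Two renewal processes with the same non-lattice gap law can be coupled so that, from some renewal on, their points are matched within distance $\epsilon$. If they live on the same lattice, whose spacing is the span of the gaps, the matching can be exact [16]. In the lattice case we first shift $N$ by a time that is within $\epsilon$ of every $\theta_i$ modulo $\delta\mu_i$. We then couple each worker with $\Phi_i$ and give matched points equal delays.

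Finitely many points of $N$ are unmatched. The unmatched points of $N^*$ originate before some finite time, so only finitely many with delay at most $M$ land in $[0,\infty)$. The points with delay above $M$ have an asymptotic density of mean $\sum_i\mathbb P(Y_i>M)/\mu_i$, which tends to zero as $M\to\infty$. Hence unmatched points have density zero, and $\mathbb E|a^\pm-A|\le C\lambda\epsilon$. Let $\epsilon\to0$. ∎

A countable family of functions $g$ determines the law of a point process. Thus one record almost surely determines the law of $N^*$.

Call a bounded measurable function $f\ge1$ a *weight*. The law of $N^*$ determines
$$\mathcal P[f]=\limsup_{T\to\infty}\frac1T\log\mathbb E\prod_{v\in N^*\cap[0,T]}f(v).\tag{2}$$
The next lemma shows that delays act on $\mathcal P$ only by smoothing the weight.

**Lemma IV.2.** *Let $f$ be a weight and $f_i(t)=\mathbb E[f(t+Y_i)]$. The expectations in (2) are finite, as is $\mathcal P[f]$, and*
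$$\mathcal P[f]=\limsup_{T\to\infty}\frac1T\log\mathbb E\prod_{i=1}^n\ \prod_{x\in\Phi_i\cap[0,T]}f_i(x).\tag{3}$$

*Proof.* Given $\theta$ and the points of $\Phi_i$ before time $m$, the number of its points in $[m,m+1)$ is stochastically dominated by a variable $\nu$ with
$$\mathbb P(\nu>j)=\mathbb P\big(X_i(1)+\dots+X_i(j)<1\big)\le e^s\big(\mathbb E e^{-sX_i}\big)^j,\qquad s>0.$$
Since $\mathbb Ee^{-sX_i}\to0$ as $s\to\infty$, all exponential moments of $\nu$ are finite. By convexity, $\mathbb E(1+b)^\nu\le1+C_Bb$ for $0\le b\le B$. Successive conditioning gives, for $b:\mathbb R\to[0,B]$,
$$\mathbb E\Big[\prod_{x\in\Phi_i}(1+b(x))\,\Big|\,\theta\Big]\le e^{C_B\|b\|},\qquad\|b\|:=\sum_{m\in\mathbb Z}\sup_{[m,m+1)}b.\tag{4}$$

Averaging over the delays turns the product in (2) into
$$\Pi_1=\prod_i\prod_{x\in\Phi_i}\Big(1+\int(f(x+y)-1)\mathbf 1_{[0,T]}(x+y)\,G_i(dy)\Big).$$
Let $\Pi_2$ be the product in (3), with a factor $1$ for each point outside $[0,T]$. Corresponding factors of $\Pi_1$ and $\Pi_2$ are at least $1$ and differ by at most $Cd_i(x)$, where
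$$d_i(x)=\mathbb P\big(\mathbf 1_{[0,T]}(x+Y_i)\ne\mathbf 1_{[0,T]}(x)\big).$$
We have $\|d_i\|\le2\,\mathbb E\min(|Y_i|,T)+4=o(T)$.

Both $\Pi_1/\Pi_2$ and $\Pi_2/\Pi_1$ are at most $R=\prod_i\prod_{x\in\Phi_i}(1+Cd_i(x))$. By (4), $\mathbb ER^q=e^{o(T)}$ for each $q\geq1$, and $\mathbb E\Pi_1^2,\mathbb E\Pi_2^2\le e^{C(T+1)}$. For $0<\eta<1/2$, Hölder's inequality gives
$$\mathbb E\Pi_1\le\mathbb E\big[\Pi_2^{1-2\eta}R\,\Pi_1^{2\eta}\big]\le(\mathbb E\Pi_2)^{1-2\eta}(\mathbb ER^{1/\eta})^\eta(\mathbb E\Pi_1^2)^\eta\le e^{C\eta T+o(T)}\,\mathbb E\Pi_2 .$$
The same holds with $\Pi_1$ and $\Pi_2$ exchanged. Let $\eta\to0$. ∎

We now expand $\mathcal P$ around a constant weight $z>1$. Let $L(s)=\mathbb Ee^{-sW}$ and $\varphi_i(\omega)=\mathbb Ee^{-\mathrm i\omega Y_i}$. Define $s=s(z)>0$ by $zL(s)=1$, and put
$$h_z(\omega)=\frac{L(s+\mathrm i\omega)}{1-zL(s+\mathrm i\omega)}.$$
The real poles of $h_z$ form the set $\Lambda=\{0\}$ in the non-lattice case and $\Lambda=(2\pi/\delta)\mathbb Z$ in the lattice case.

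For $k\ge2$, let $\mathcal H_k=\{\omega\in\mathbb R^k:\sum_j\omega_j=0\}$. Call $\omega\in\mathcal H_k$ *regular* if no sum over a nonempty proper subset of its coordinates lies in $\Lambda$. Call it *generic* if, in addition, no integer combination of its coordinates lies in $\Lambda\setminus\{0\}$. Almost every $\omega\in\mathcal H_k$ is generic. For regular $\omega$, define
$$\beta_k(\omega;z)=s'(z)\sum_{\pi}\prod_{l=1}^{k-1}h_z\big(\omega_{\pi(1)}+\dots+\omega_{\pi(l)}\big),\tag{5}$$
where $\pi$ ranges over the permutations of $\{1,\dots,k\}$.

**Lemma IV.3.** *Let $z>1$, let $\omega\in\mathcal H_k$ be such that every $\mu_i\omega$ is generic, and let*
$$f_\epsilon(t)=z+\sum_{j=1}^k\big(\epsilon_je^{-\mathrm i\omega_jt}+\bar\epsilon_je^{\mathrm i\omega_jt}\big),\qquad\epsilon\in\mathbb C^k.$$
*As $\epsilon\to0$, $\mathcal P[f_\epsilon]$ equals a polynomial in $(\epsilon,\bar\epsilon)$ up to an error $O(|\epsilon|^{k+1})$. Its constant term is $\mathcal P[z]=\lambda s(z)$, and its coefficient of $\epsilon_1\cdots\epsilon_k$ is*
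$$c_k(\omega;z)=\sum_{i=1}^n\frac1{\mu_i}\,\beta_k(\mu_i\omega;z)\prod_{j=1}^k\varphi_i(\omega_j).\tag{6}$$

*Proof.* First take one worker with $\mu=1$ and no delay. We seek a number $\sigma$ and a function $u$ that approximately solve
$$\mathbb E\big[e^{-\sigma W}f_\epsilon(t+W)\,u(t+W)\big]=u(t).\tag{7}$$
Assign frequency $\omega_j$ to $\epsilon_j$ and $-\omega_j$ to $\bar\epsilon_j$. For a nonconstant monomial $\mathsf m$ in these variables, let $\Omega_{\mathsf m}$ be its total frequency. Substitute the formal series
$$\sigma=s+\sum_{\Omega_{\mathsf m}=0}\sigma_{\mathsf m}\mathsf m,\qquad u(t)=1+\sum_{\Omega_{\mathsf m}\ne0}u_{\mathsf m}\mathsf m\,e^{-\mathrm i\Omega_{\mathsf m}t}.$$
Every term of (7) with monomial $\mathsf m$ carries the factor $e^{-\mathrm i\Omega_{\mathsf m}t}$. Comparing coefficients expresses either $(1-zL(s+\mathrm i\Omega_{\mathsf m}))u_{\mathsf m}$ or $-zL'(s)\sigma_{\mathsf m}$ through coefficients of lower degree. The first multiplier is nonzero by genericity, and the second is positive. The formal solution thus exists and is unique. By uniqueness it is invariant under conjugation, so its truncations are real.

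For $\mathsf m=\prod_{j\in S}\epsilon_j$, with $S$ a nonempty proper subset of $[k]=\{1,\dots,k\}$, the recursion reads
$$u_S=h_z\Big(\sum_{j\in S}\omega_j\Big)\sum_{j\in S}u_{S\setminus\{j\}},\qquad u_\emptyset=1.$$
For $S=[k]$ it reads $-zL'(s)\sigma_{[k]}=L(s)\sum_ju_{[k]\setminus\{j\}}$. Since $s'=-L(s)/(zL'(s))$, we obtain $\sigma_{[k]}=\beta_k(\omega;z)$.

Truncate both series at degree $k$. For small $\epsilon$ we have $1/2\le u\le2$, and (7) holds up to $O(|\epsilon|^{k+1})$ uniformly in $t$. Near $s$, the derivative of its left side in $\sigma$ is at most $-c$. Hence that side is at least $u$ at $\sigma_-=\sigma-C|\epsilon|^{k+1}>0$. At any $\sigma_+>\sigma+C|\epsilon|^{k+1}$, it is at most $\rho u$ for some $\rho<1$.

Let $x_0<x_1<\cdots$ be the points of $\Phi$ in $[0,\infty)$, and set
$$\Pi=\prod_{x_l\le T}f_\epsilon(x_l),\qquad M_l^\pm=e^{-\sigma_\pm x_l}u(x_l)\prod_{m=0}^lf_\epsilon(x_m).$$
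Conditionally on $\theta$, we have $\mathbb EM_l^+\le C\rho^l$, and $\Pi\le1+2e^{\sigma_+T}\sum_lM_l^+$.

The sequence $M_l^-$ is a submartingale bounded by $C^{l+1}$, and $\mathbb EM_0^-\ge c$ uniformly in $\theta$. Stop it at the first index $J$ with $x_J>T$. Optional stopping applies because $J$ has all exponential moments. Since $M_J^-\le Ce^{-\sigma_-T}\Pi$, we conclude that, uniformly in $\theta$,
$$ce^{\sigma_-T}\le\mathbb E[\Pi\mid\theta]\le Ce^{\sigma_+T}.\tag{8}$$

For a general system, use Lemma IV.2. Smoothing by $G_i$ replaces $\epsilon_j$ with $\epsilon_j\varphi_i(\omega_j)$. Measuring time in units of $\mu_i$ replaces $\omega$ with $\mu_i\omega$ and $T$ with $T/\mu_i$. The workers are independent given $\theta$, so the bounds (8) multiply. This proves the lemma. ∎

In (6), the delay factors do not depend on $z$. The next two lemmas show that the compute factors vary enough with $z$ to be separated. For scalar $\omega$, write
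$$\beta_2(\omega;z)=s'(z)\big(h_z(\omega)+h_z(-\omega)\big).$$
The poles cancel, so this function is real-analytic on $\mathbb R\times(1,\infty)$.

**Lemma IV.4.** *If $W$ is not memoryless, the functions $\beta_2(\,\cdot\,;z)$, $z>1$, span an infinite-dimensional space.*

*Proof.* Suppose the space is spanned by the functions at $z_1,\dots,z_r$. Put
$$H_z(\zeta)=\frac{L(s(z)+\zeta)}{1-zL(s(z)+\zeta)}.$$
This function is meromorphic on $\operatorname{Re}\zeta>-s(z)$, and its poles in $\operatorname{Re}\zeta\ge0$ lie in $\mathrm i\Lambda$. For each $z$ there are constants $b_l$ such that
$$Q_z=H_z-\sum_{l=1}^rb_lH_{z_l}\tag{9}$$
is odd on the imaginary axis. By reflection, $Q_z$ extends meromorphically to $\mathbb C$, with poles only in $\mathrm i\Lambda$.

Choose $1<z<\min_lz_l$ and let $\gamma=\min_ls(z_l)-s(z)>0$. Suppose $L$ is meromorphic on a half-plane $\operatorname{Re}s>a$. Then (9) and the identity $L(s(z)+\zeta)=H_z(\zeta)/(1+zH_z(\zeta))$ extend it to $\operatorname{Re}s>a-\gamma$. By iteration, $L$ is meromorphic on $\mathbb C$.

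Equation (9), now for arbitrary $z$, shows that the poles of every $H_z$ lie in one countable set $E$. This set consists of $\mathrm i\Lambda$ and the poles of $H_{z_1},\dots,H_{z_r}$. Thus
$$s>0\ \text{ and }\ L(s+\zeta)=L(s)\quad\Longrightarrow\quad\zeta\in E.$$
Since $L(s)\to0$ as $\operatorname{Re}s\to\infty$, every period of $L$ is imaginary, and so the periods are exactly $\mathrm i\Lambda$. For each $\zeta\in E\setminus\mathrm i\Lambda$, the equation $L(s+\zeta)=L(s)$ therefore has only countably many solutions. Hence, for all but countably many $s>0$, the value $L(s)$ is taken only on $s+\mathrm i\Lambda$.

In the non-lattice case, put $R=L$. In the lattice case, write $L(s)=R(e^{-\delta s})$. Then $R$ is meromorphic on $\mathbb C\setminus\{0\}$, and it is analytic at zero because it is the generating function of $W/\delta$.

In both cases $R$ is meromorphic on $\mathbb C$ and takes uncountably many values at just one point. By Picard's theorem it is rational, and its degree must then be one. In the first case, $L(0)=1$, $L(\infty)=0$ and $\mathbb EW=1$ give $L(s)=1/(1+s)$. In the second, $R(0)=0$ and $R(1)=1$ give $R(x)=px/(1-(1-p)x)$, and $\mathbb EW=1$ gives $\delta=p$. Thus $W$ is memoryless. ∎

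**Lemma IV.5.** *Suppose $W$ is not memoryless. Let $a_1,\dots,a_m>0$ be distinct and let $k\ge2$. For $\omega$ in an open dense subset of $\mathcal H_k$, the $m$ functions $z\mapsto\beta_k(a_i\omega;z)$ are linearly independent.*

*Proof.* We show by induction on $k$ that, for every $d\ge0$, there are $z_1,\dots,z_m$ and $\omega$, with all $a_i\omega$ regular, such that
$$\det\big[\partial_z^d\beta_k(a_i\omega;z_l)\big]_{i,l}\ne0.\tag{10}$$

Let $k=2$. The functions $\partial_z^d\beta_2(\,\cdot\,;z)$ span an infinite-dimensional space, since otherwise integrating $d$ times in $z$ would contradict Lemma IV.4. By analyticity, this space contains functions $U_l(\omega)=\omega^{e_l}(1+O(\omega))$ with $e_1<\dots<e_m$. As $\omega\to0$,
$$\det[U_l(a_i\omega)]=\omega^{\sum_le_l}\big(\det[a_i^{e_l}]+o(1)\big).$$
The generalized Vandermonde determinant on the right is nonzero. A linear relation among the functions $z\mapsto\partial_z^d\beta_2(a_i\omega;z)$ would pass to every $U_l$, so there is none for small $\omega\ne0$. This gives (10).

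For the inductive step, we claim that for regular $\omega\in\mathcal H_k$,
$$\lim_{\eta\to0}\beta_{k+1}(\omega_1,\dots,\omega_{k-1},\omega_k-\eta,\eta;z)=\partial_z\beta_k(\omega;z).\tag{11}$$
From $1/h_z(\omega)=1/L(s+\mathrm i\omega)-z$ we obtain
$$h_z(\eta)=\frac{s'}{\mathrm i\eta}+\frac{s''}{2s'}+O(\eta),\qquad\partial_zh_z=h_z^2-\mathrm is'\,\partial_\omega h_z.\tag{12}$$
Fix an ordering of the first $k$ arguments on the left of (11). Let $\Omega_1,\dots,\Omega_{k-1}$ be its proper partial sums, and put $B(x)=\prod_lh_z(\Omega_l+x)$.

Inserting $\eta$ first or last in this ordering contributes $h_z(\eta)B(\eta)+h_z(-\eta)B(0)$ to the sum in (5). Inserting it after position $l\le k-1$ contributes $h_z(\Omega_l)B(0)+o(1)$. By (12), the total, multiplied by $s'$, tends to
$$s''B(0)+s'\Big(-\mathrm is'B'(0)+B(0)\sum_lh_z(\Omega_l)\Big)=\partial_z\big(s'B(0)\big),$$
with the $\Omega_l$ now evaluated at $\eta=0$. Summing over orderings proves (11).

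The product $\eta\beta_{k+1}$ is jointly analytic in $(z,\eta)$ near $\eta=0$ and vanishes there. Hence (11) also holds after differentiation in $z$. The perturbed vector is regular for small $\eta\neq0$. Therefore (10) for $(k,d+1)$ implies (10) for $(k+1,d)$.

Finally, take $d=0$ and fix the $z_l$. The determinant is a quotient of real-analytic functions on $\mathcal H_k$ and is not identically zero. It is thus nonzero on an open dense set. ∎

We can now state the main result.

**Theorem IV.6.** *Suppose two systems of Sec. III have the same steady-state law, and one has a shape that is not memoryless. Then they have the same profile. In particular, one infinite record almost surely determines the profile of such a system.*

*Conversely, for every memoryless shape and every $n$, some system with $n$ workers has the same steady-state law as a system with one worker.*

*Proof.* The law of $N^*$ gives the rate $\lambda$ and the function $\mathcal P[z]=\lambda s(z)$. Since $L(s(z))=1/z$, it gives $L$ on $(0,\infty)$. The two systems therefore have the same shape and the same functions $\beta_k$.

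Let $a_1,\dots,a_m$ be the distinct mean compute times that occur in either system. Marking the second system by tildes, put
$$D_l(\omega)=\sum_{i:\,\mu_i=a_l}\prod_{j=1}^k\varphi_i(\omega_j)-\sum_{i:\,\tilde\mu_i=a_l}\prod_{j=1}^k\tilde\varphi_i(\omega_j).$$
By Lemma IV.3, for almost every $\omega\in\mathcal H_k$,
$$\sum_{l=1}^m a_l^{-1}D_l(\omega)\,\beta_k(a_l\omega;z)=0\qquad\text{for all }z>1.$$
Lemma IV.5 gives $D_l=0$ on a dense set. By continuity, $D_l=0$ on all of $\mathcal H_k$, for every $k$. At $\omega=0$, this says that both systems have the same number $n_l$ of workers with mean $a_l$.

Choose one of these workers, $I$, uniformly at random. Given $I$, let $\xi_0,\xi_1,\dots$ be i.i.d. with law $G_I$. For $\omega\in\mathcal H_k$,
$$\frac1{n_l}\sum_{i:\,\mu_i=a_l}\prod_{j=1}^k\varphi_i(\omega_j)=\mathbb E\exp\Big(-\mathrm i\sum_{j=1}^{k-1}\omega_j(\xi_j-\xi_0)\Big).\tag{13}$$
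Thus the sequence $(\xi_j-\xi_0)_{j\ge1}$ has the same law in both systems. Its empirical distribution converges almost surely to a translate of $G_I$, which determines $G_I^\circ$. Hence $G_I^\circ$ has the same law in both systems. Together with $n_l$, this law gives the multiset $\{G_i^\circ:\mu_i=a_l\}$. The statement about one record follows from Lemma IV.1.

For the converse, give all $n$ workers the mean $\mu_i=n$. If $W$ is exponential, $N^*$ is Poisson with rate one for any delays [8]. If $W$ is geometric with parameter $p$, each worker occupies the sites of a common lattice $\theta+np\mathbb Z$ independently with probability $p$. The constant delays $Y_i=ip$ interleave these lattices into $\theta+p\mathbb Z$. In both cases we obtain the steady state of one worker with $\mu=1$ and no delay. ∎

The geometric counterexample uses unequal delays. It disappears in the model of [1].

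**Theorem IV.7.** *Suppose two homogeneous systems have the same steady-state law, and one has compute times that are not exponential. Then they have the same number of workers, the same compute-time distribution, and the same delay distribution up to a shift.*

*Proof.* As above, the shapes and the rates $\lambda$ agree. By Theorem IV.6, only the geometric shape remains. Put $q=1-p$ and $\bar f(t)=\mathbb Ef(t+Y)$. Sites are occupied independently, so (3) becomes
$$\mathcal P[f]=\limsup_{T\to\infty}\frac1T\log\mathbb E_\theta\prod_{x\in(\theta+p\mu\mathbb Z)\cap[0,T]}\big(q+p\bar f(x)\big)^n.\tag{14}$$
Take $f=f_\epsilon$ as in Lemma IV.3 and expand the logarithm of each factor to degree $k$. By genericity, terms of nonzero frequency have sums over the sites that are bounded uniformly in $T$ and $\theta$. Therefore
$$c_k(\omega;z)=\frac\lambda p(-1)^{k-1}(k-1)!\Big(\frac p{q+pz}\Big)^k\prod_{j=1}^k\varphi(\omega_j).$$
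The prefactor is nonzero and common to both systems. By continuity and the argument following (13), they have the same $G^\circ$.

It remains to compare their numbers of workers, $n$ and $\tilde n$. Let $\ell=Mn\tilde np/\lambda$, with the integer $M$ large enough that $\varphi(2\pi/\ell)\ne0$. For $f(t)=2+\cos(2\pi t/\ell)$, we can write
$$q+p\bar f(t)=A\,\big|1+\rho e^{\mathrm i(2\pi t/\ell+\alpha)}\big|^2.$$
Here $A>0$ and $\rho\in(0,1)$ depend only on $p$ and $|\varphi(2\pi/\ell)|$, so they are common to both systems.

A period of $f$ contains $b=M\tilde n$ sites in the first system and $b=Mn$ in the second. The product of $q+p\bar f$ over these sites is $A^b|1+\rho^be^{\mathrm i\vartheta}|^2$, where $\vartheta$ depends on $\theta$ and is uniform on the circle. The growth rate in (14) is set by the maximum over $\vartheta$, so
$$\mathcal P[f]=\frac\lambda p\Big(\log A+\frac2b\log(1+\rho^b)\Big).$$
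This is strictly decreasing in $b$. Hence $n=\tilde n$, and the means $\mu=n/\lambda$ agree. ∎

**Corollary IV.8.** *The steady state of a homogeneous system is a renewal process if and only if the compute times are exponential, or $n=1$ and the delay is constant.*

*Proof.* Sufficiency is clear in the second case and follows from [8] in the first.

Suppose $N^*$ is a renewal process. Its gap law has no atom at zero. Otherwise its points would have geometric multiplicities, and the expectation in (2) would be infinite for large constant weights, contrary to Lemma IV.2. Thus $N^*$ is also the steady state of one worker with no delay. Apply Theorem IV.7. ∎

For $n=1$, the corollary says that a stationary GI/G/∞ queue with positive inter-arrival times has renewal output only if it is M/G/∞ or GI/D/∞.

We finally return to staleness in the model of [1], where the master updates after every $K$ arrivals. The joint law of the staleness values is determined by $n$, $K$, and the compute, uplink and downlink distributions. A common shift of the uplink delays leaves the law of $N^*$ unchanged, and the downlink does not enter it.

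Suppose therefore that $K$, the downlink distribution and the minimum uplink latency are known. If compute times are not exponential, Theorem IV.7 shows that the unlabelled arrival times supply everything else, and so determine the entire law of staleness. If they are exponential, the same steady state is compatible with every number of workers and every uplink distribution.

## V. Examples

We first revisit the experiments of [1], which use shifted exponential compute times and the delay distributions $\mathcal U[4,6]$, $\mathcal U[3,7]$ and $\mathcal U[1,9]$. These have the same mean and receive the same staleness bound there. Formula (6) gives
$$c_2(\omega;z)=\lambda\,\beta_2(\mu\omega;z)\Big(\frac{\sin a\omega}{a\omega}\Big)^2,\qquad a=1,2,4.$$
At $\omega=1/2$, the last factor is approximately $0.919$, $0.708$ and $0.207$, respectively. It cancels from the ratio $c_2(\omega;z_1)/c_2(\omega;z_2)$, which depends only on the shape and on $\mu$. This is the simplest instance of the separation used in Theorem IV.6.

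Our second example shows that means and covariances cannot count the workers. For $r>0$, let $F_r$ be the distribution with Laplace transform
$$\frac{(r+1)s+r}{s^2+(r+2)s+r}.$$
The zero of this function lies between its two negative poles, so $F_r$ is a mixture of two exponentials. Its mean is $1/r$ and its renewal density is $r+e^{-t}$.

The merged completion times of $n$ workers with compute distribution $F_1$ have rate $n$ and pair density
$$n(1+e^{-|t|})+n(n-1)=n(n+e^{-|t|}).$$
These are also the rate and pair density of one worker with compute distribution $F_n$. A common delay distribution smooths both pair densities in the same way. The steady-state arrival counts of the two systems thus have equal means and covariances over all intervals. For $n\ge2$, Theorem IV.6 nevertheless distinguishes them from one record.

## VI. Conclusion

We studied what the master can learn from unlabelled gradient arrival times. For independent workers whose compute times share a finite-mean shape that is not memoryless, an infinite record determines the number of workers, their compute-time distributions, and their uplink delay distributions up to shifts. When workers are known to be identical, only exponential compute times hide this information in steady state. We leave open how long a record is needed for a given accuracy, and whether identification persists when workers have unrelated compute-time shapes.
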